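# Sharp convergence rates of randomly skew-perturbed gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding a skew-symmetric term to the gradient flow preserves the minimizer and can speed up convergence. Futami et al. (2021) proposed using a random matrix for this purpose in strongly convex optimization, but the size of the gain has remained unknown. In this work, we determine it. With one fixed random matrix, drawn independently of the objective, the flow converges globally at a rate of the order of the *harmonic mean* of the Hessian eigenvalues, in place of the smallest eigenvalue. The objective need not be quadratic, and the constants are universal. For every Hessian spectrum and every perturbation strength, we show that our random matrix is minimax optimal up to a constant. If the matrix is redrawn over time, the rate can be brought arbitrarily close to the *arithmetic mean*, which is again optimal. We also give an explicit discretization that retains the harmonic-mean rate.

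**Keywords:** Convex optimization, skew-symmetric matrices, gradient flow, Gaussian width, generic chaining

## 1. INTRODUCTION

Skew-symmetric perturbations have long been used to accelerate diffusions. For a quadratic potential with Hessian $H$, a suitable perturbation raises the asymptotic rate from the smallest eigenvalue of $H$ to $\mathrm{Tr}H/d$ (Hwang et al., 1993; Lelièvre et al., 2013). That perturbation is computed from $H$.

Futami et al. (2021) brought the idea to the minimization of a general strongly convex function $F$. They studied

$$\dot x(t)=-(I+\alpha J)\nabla F(x(t)),\qquad J^\top=-J,\tag{1}$$

and suggested drawing $J$ at random and keeping it fixed. Their first main theorem (their Proposition 4) states that $\|x(t)-x^*\|\le e^{-m't}\|x_0-x^*\|$ if $(I+\alpha J)\nabla^2F$ is diagonalizable. Here $m'$ is the infimum over $x$ of the real parts of the eigenvalues of this matrix.

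Two difficulties remain. First, the gain is not quantified. They show that $m'$ is at least the strong convexity constant $m$, and they expand the eigenvalues for small $\alpha$. This leaves open whether a matrix that ignores $F$ can change the order of the rate. Second, the perturbed Hessian is not normal and varies with $x$, so its eigenvalues do not directly control trajectories. In fact, the stated inequality fails for a quadratic function (Section 2.2).

We resolve both difficulties by working with the geometry of the sublevel sets of $F$.

First, we prove that a uniformly random orthogonal skew-symmetric $J$ gives a global rate of order $\min\{(1+\alpha^2)m,\,h\}$, where $h=\inf_x d/\mathrm{Tr}[\nabla^2F(x)^{-1}]$. The gain $h/m$ can be of order $d$. The main tool is an isoperimetric inequality for loops in a randomly rotated set. We also prove a matching minimax lower bound.

Second, we show that redrawing $J$ achieves every rate below $\inf_x\mathrm{Tr}\nabla^2F(x)/d$. This number is at least $m'$ for every choice of $\alpha$ and $J$, including choices tuned to $F$.

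Finally, we show that the extragradient discretization inherits the harmonic-mean rate.

## 2. PRELIMINARIES

This section fixes the notation and examines the spectral rate $m'$.

### 2.1. Three measures of curvature

Let $d\ge2$, $F\in C^2(\mathbb R^d)$ and $H(x)=\nabla^2F(x)$. We assume $H(x)\preceq MI$ and define

$$m=\inf_x\lambda_{\min}(H(x))>0,\qquad h=\inf_x\frac{d}{\mathrm{Tr}[H(x)^{-1}]},\qquad \bar m=\inf_x\frac{\mathrm{Tr}H(x)}d .$$

Then $m\le h\le\bar m\le M$ and $h\le dm$. After a translation, $x^*=0$ and $F(0)=0$. The sublevel set $C_E=\{F\le E\}$ lies in the ball of radius $\sqrt{2E/m}$, and convexity gives $F(x)\le x^\top\nabla F(x)$.

For a compact set $C\ni0$, its radius and Gaussian width are

$$R(C)=\max_{x\in C}\|x\|,\qquad w(C)=\mathbb E\max_{x\in C}\xi^\top x,\quad \xi\sim\mathcal N(0,I).$$

Comparing $C$ with a two-point subset gives $R(C)\le\sqrt{2\pi}\,w(C)$. The letters $c,c_0,c_1$ denote universal constants, and $c$ may change between occurrences. Throughout, $\alpha\ge0$ and $\beta=\sqrt{1+\alpha^2}$.

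### 2.2. The perturbed flow and its spectral rate

Along Eq. (1), $\frac{d}{dt}F=-\|\nabla F\|^2$, so every $C_E$ is forward invariant. Since $\mathrm{Tr}(JH)=0$, we always have $m'\le\bar m$.

Consider the example in Appendix A of Futami et al. (2021):

$$H=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \alpha J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad (I+\alpha J)H=\begin{pmatrix}3&3\\-1&1\end{pmatrix}.$$

The eigenvalues are $2\pm i\sqrt2$, so $m'=2$. For $x_0=(0,1)^\top$, however, $\frac d{dt}\|x(t)\|=-1$ at $t=0$. Hence $\|x(t)\|\le e^{-m't}\|x_0\|$ fails for small $t$. Their proof treats a non-orthogonal change of basis as if it were orthogonal. We do not use that result.

## 3. PROPOSED METHOD

We first describe the random matrix and its geometric properties. We then analyze the continuous dynamics, discretize it, and choose the hyper-parameters.

### 3.1. Theoretical properties of the random perturbation

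Let $d$ be even; odd $d$ is treated in Section 3.4. We draw $U$ from the Haar measure on the orthogonal group and set

$$J=UJ_0U^\top,\qquad J_0=\bigoplus_{i=1}^{d/2}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\tag{2}$$

Then $J^2=-I$, so

$$\|(I+\alpha J)v\|=\beta\|v\|,\qquad (I+\alpha J)^{-1}=\beta^{-2}(I-\alpha J).$$

By rotation invariance, $Ja$ is uniform on the unit sphere of $a^\perp$ for every unit vector $a$.

**Area of loops:** A *loop* in $C$ is a Lipschitz path $x:[0,L]\to C$ with $x(0)=x(L)=0$. We define

$$\mathcal A(x)=\int_0^L x^\top J\dot x\,ds,\qquad Z(C)=\sup_x\frac{|\mathcal A(x)|}{\mathrm{length}(x)},$$

where the supremum runs over nonconstant loops in $C$. Trivially, $Z(C)\le R(C)$. For the random matrix, the radius can be replaced by $w(C)/\sqrt d$.

**Proposition 1** *Let $C\ni0$ be compact and let $J$ be given by Eq. (2). For every $u\ge0$, with probability at least $1-e^{-u}$,*

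$$Z(C)^2\le c_1\,\frac{w(C)^2+uR(C)^2}{d}.$$

*In particular, $\mathbb E Z(C)^2\le c\,w(C)^2/d$.*

The proof is in Appendix A. It approximates a loop by polygons of bounded speed with vertices in successively finer nets. At each instant, the change of area between two consecutive polygons involves only four net points, and $J$ is small on their span.

**Width of sublevel sets:** The next bound connects Proposition 1 to the Hessian. It places no condition on how the eigenvectors of $H(x)$ vary.

**Proposition 2** *For every $E>0$, $w(C_E)^2\le2Ed/h$.*

**Proof** Let $G$ be the convex conjugate of $F$. Then $G(0)=0$ and $\nabla^2G(y)=H(\nabla G(y))^{-1}$. Gaussian integration by parts gives

$$\frac d{ds}\mathbb EG(s\xi)=s\,\mathbb E\,\mathrm{Tr}\nabla^2G(s\xi)\le \frac{sd}h,$$

so $\mathbb EG(s\xi)\le s^2d/(2h)$. For $x\in C_E$, we have $s\,\xi^\top x\le E+G(s\xi)$. Thus $w(C_E)\le E/s+sd/(2h)$, and we minimize over $s>0$. ■

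### 3.2. Continuous dynamics

The following is our main theorem.

**Proposition 3** *Let $J$ be given by Eq. (2). For $\delta\in(0,1)$, set*

$$\tau=c_0\left(\frac1{(1+\alpha^2)m}+\frac1h+\frac{\log(2/\delta)}{dm}\right).\tag{3}$$

*For every $E>0$ and $t\ge0$, with probability at least $1-\delta$, the solutions of Eq. (1) satisfy*

$$F(x(t))\le2^{1-t/\tau}E\qquad\text{for all }x_0\in C_E\text{ simultaneously}.$$

Since $h\le dm$, the last term in Eq. (3) is at most $\log(2/\delta)/h$. For fixed $\delta$, the rate is therefore of order $\min\{(1+\alpha^2)m,h\}$. Taking $E=F(x_0)$ gives

$$\|x(t)-x^*\|\le\sqrt{2M/m}\;2^{-t/(2\tau)}\|x_0-x^*\|.$$

**Proof** *Step 1: an inequality for paths.* Let $x:[0,T]\to C_E$ be any Lipschitz path with $\dot x=-(I+\alpha J)g$ and $\int_0^T\|g\|^2dt\le E$. Write $R=R(C_E)$ and $Z=Z(C_E)$.

By Cauchy–Schwarz, the path has length at most $\beta\sqrt{TE}$. Join its endpoints to $0$ by segments. These lie in $C_E$, add at most $2R$ to the length, and contribute nothing to $\mathcal A$. Since $g=-\beta^{-2}(I-\alpha J)\dot x$,

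$$\int_0^Tx^\top g\,dt=\frac{\|x(0)\|^2-\|x(T)\|^2}{2\beta^2}+\frac\alpha{\beta^2}\int_0^Tx^\top J\dot x\,dt\le\frac{R^2}{2\beta^2}+\frac{2ZR}\beta+Z\sqrt{TE}.$$

We use $2ZR/\beta\le Z^2+R^2/\beta^2$, $Z\sqrt{TE}\le Z^2+TE/4$ and $R^2\le2E/m$ to obtain

$$\int_0^Tx^\top g\,dt\le\frac{3E}{\beta^2m}+2Z^2+\frac{TE}4.\tag{4}$$

*Step 2: halving the objective.* A solution of Eq. (1) started in $C_E$ satisfies the assumptions of Step 1 with $g=\nabla F(x)$. If $F\ge E/2$ on $[0,T]$, the left side of Eq. (4) is at least $TE/2$. Hence every such solution enters $C_{E/2}$ within time

$$\frac{12}{\beta^2m}+\frac{8Z(C_E)^2}E.\tag{5}$$

*Step 3: summing over levels.* Let $n=\lfloor t/\tau\rfloor$. The case $n=0$ is trivial. Otherwise, put $E_j=2^{-j}E$ and

$$Y_j=dm\left(\frac{Z(C_{E_j})^2}{2c_1E_j}-\frac1h\right)_+,\qquad \bar Y=\frac1n\sum_{j=0}^{n-1}Y_j .$$

Propositions 1 and 2 give $\mathbb P(Y_j>u)\le e^{-u}$, so $\mathbb Ee^{Y_j/2}\le2$. By Jensen's inequality, $\mathbb Ee^{\bar Y/2}\le2$; no independence is needed. Therefore $\bar Y\le2\log(2/\delta)$ with probability at least $1-\delta$.

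On this event, Eq. (5) shows that $n$ halvings take time at most

$$n\left(\frac{12}{\beta^2m}+\frac{16c_1}h+\frac{32c_1\log(2/\delta)}{dm}\right)\le n\tau\le t,$$

where we choose $c_0=12+32c_1$. Thus $F(x(t))\le2^{-n}E\le 2^{1-t/\tau}E$. ■

**Optimality:** For a skew-symmetric $B$, let $T(F,B,E)$ be the first time at which all solutions of $\dot x=-(I+B)\nabla F(x)$ started in $C_E$ lie in $C_{E/2}$. We determine the best halving time that can be guaranteed when the spectrum is known but the eigenvectors are not.

**Proposition 4** *Let $d$ be even, let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $0<\lambda_1\le\dots\le\lambda_d$, and set*

$$\tau_\Lambda=\frac1{(1+\alpha^2)\lambda_1}+\frac1d\sum_{j=2}^d\frac1{\lambda_j}.$$

*(i) Suppose that there is an orthogonal $O$ with $H(x)\succeq O\Lambda O^\top$ for all $x$. Then the matrix in Eq. (2) satisfies $\mathbb E\,T(F,\alpha J,E)\le c\,\tau_\Lambda$ for all $E>0$.*

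*(ii) For every distribution of skew-symmetric matrices $B$ with $\|B\|\le\alpha$, there is an orthogonal $O$ such that $F(x)=\frac12x^\top O\Lambda O^\top x$ satisfies $\mathbb E\,T(F,B,E)\ge\tau_\Lambda/80$ for all $E>0$.*

The proof is in Appendix B. The sum in $\tau_\Lambda$ does not depend on $\alpha$. It therefore limits every fixed perturbation that ignores the eigenvectors, however strong. Including the term $j=1$ changes $\tau_\Lambda$ by at most a factor of two if $1+\alpha^2\le d$ or $\lambda_1=\lambda_2$.

**Redrawing the perturbation:** A time-dependent matrix can pass this limit. Let $\alpha>0$ and $\Delta=2\pi/(\alpha m)$. For $t\in[k\Delta,(k+1)\Delta)$, set

$$J(t)=\zeta_k(a_kb_k^\top-b_ka_k^\top),\tag{6}$$

where $(a_k,b_k)$ is a uniformly random orthonormal pair, $\zeta_k$ is uniform on $[0,1]$, and all draws are independent.

**Proposition 5** *Let $d\ge2$ and $\epsilon\in(0,m)$. There is $\alpha_0=\alpha_0(\epsilon,d,m,M)$ such that, for all $\alpha\ge\alpha_0$, $x_0\in\mathbb R^d$ and $t\ge0$, the flow (1) with the matrix (6) satisfies*

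$$\mathbb E\|x(t)-x^*\|\le\frac{2M}m\,e^{-(\bar m-\epsilon)t}\|x_0-x^*\|.$$

*For quadratic $F$, no locally bounded skew-symmetric process $J(t)$ chosen independently of $x_0$ gives such a bound with an exponent larger than $\bar m$, whatever the prefactor.*

The proof is in Appendix C. Fast rotations spread the state over its level set, and the volume of the current sublevel set then decays at the average of $\mathrm{Tr}H$ over that set. The threshold $\alpha_0$ from this proof is very large. In contrast, Proposition 3 reaches its full rate at $1+\alpha^2=h/m$.

### 3.3. Discretization

We return to the fixed matrix (2) and apply the extragradient scheme (Korpelevich, 1976):

$$y_k=x_k-\eta(I+\alpha J)\nabla F(x_k),\qquad x_{k+1}=x_k-\eta(I+\alpha J)\nabla F(y_k).\tag{7}$$

**Proposition 6** *Let $0<\eta\le1/(\sqrt2\beta M)$. Then $F(x_k)$ is nonincreasing. For every $E>0$, $k\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

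$$F(x_k)\le2^{1-k\eta/\tau}E\qquad\text{for all }x_0\in C_E,$$

*where $\tau$ is given by Eq. (3).*

The proof, in Appendix D, applies Eq. (4) to the polygon through the iterates.

### 3.4. Tuning hyper-parameters

In continuous time, any $\alpha$ with $1+\alpha^2\ge M/m$ gives a rate of order $h$, so $h$ need not be known.

For Eq. (7), take $1+\alpha^2=h/m$ and $\eta=1/(\sqrt2\beta M)$. For fixed $\delta$, reducing the objective by a factor $\varepsilon$ then takes

$$O\!\left(\frac M{\sqrt{mh}}\log\frac2\varepsilon\right)\tag{8}$$

gradient evaluations. In this choice and in Eq. (8), $h$ may be replaced by any number in $[m,h]$. The matrix $J$ is generated once, and each product with it costs $O(d^2)$.

If $d$ is odd, we add a dummy variable, as Futami et al. (2021) do, and minimize $F(x)+\frac M2\tilde x^2$. This preserves $m$ and $M$ and does not decrease $h$.

## 4. DISCUSSION AND RELATED WORK

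We now compare our results with the closest earlier work.

### 4.1. Relation to the spectral rate

For the matrix (2), Appendix E shows that

$$\mathbb E[1/m']\ge\frac1{2h}\qquad\text{whenever }\min\{d,1+\alpha^2\}\ge8h/m.\tag{9}$$

In this regime, Proposition 3 proves a time constant that is, up to a constant factor, no larger than the average one asserted by Futami et al. (2021), and makes it explicit. Proposition 5 approaches the rate $\bar m$, which bounds $m'$ for every constant perturbation. Neither result requires diagonalizability.

Their Algorithm 1 uses a small random perturbation of $\pm J_0$. The rotation in Eq. (2) matters. For $H=\mathrm{diag}(m,m,M,\dots,M)$, the flow with $J_0$ leaves the first coordinate plane invariant and has rate $m$ for every $\alpha$.

### 4.2. Relation to perturbations in sampling and control

The optimal matrices of Hwang et al. (1993) and Lelièvre et al. (2013) require a known quadratic potential. More recently, Zhu et al. (2026) choose $J$ for a given target while accounting for discretization error. Louis et al. (2026) prove explicit rates for Stratonovich perturbations built from a known quadratic potential. We know of no earlier harmonic-mean rate for Eq. (1), even for quadratic functions.

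Eberle and Lörler (2026) bound relaxation times through singular value gaps. The first term of our lower bound comes from an argument of that kind. The second term needs the additional trace inequality in Appendix B.

For linear systems, Arnold et al. (1983) showed that noise can bring the top Lyapunov exponent arbitrarily close to the normalized trace. Proposition 5 extends this phenomenon to strongly convex gradient flows, uniformly in the objective and in time. Its proof uses the classical idea of averaging over level sets (Freidlin and Weber, 2004).

### 4.3. Relation to convex geometry

Gluskin and Ostrover (2017) used Talagrand's theorem to estimate $\sup_{x,y\in C}x^\top Jy$ for the matrix (2) and symmetric convex $C$. Their estimate is a product of a radius and a mean width. Proposition 1 concerns all loops, and its bound in expectation involves the width alone. Splitting off the longest direction, as we do in Appendix B.1, is also a device of theirs.

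### 4.4. Relation to other optimization methods

For their Euler-leapfrog scheme, Futami et al. (2021, Proposition 6) state a rate that exceeds $2m/(m+M)$ by an unspecified margin. This guarantees $O((M/m)\log(1/\varepsilon))$ iterations, and Eq. (8) improves on it by the factor $\sqrt{h/m}$.

Eq. (8) does not improve on the order $\sqrt{M/m}$ of momentum methods (Nesterov, 2004). It matches that order when $h$ is comparable to $M$, using a monotone iteration that has no momentum variable.

## 5. EXAMPLES

We illustrate the bounds analytically.

### 5.1. A few flat directions

Suppose that at every $x$, at most $k\ge1$ eigenvalues of $H(x)$ are below $\mu$. The flat directions may vary with $x$. Then $1/h\le k/(dm)+1/\mu$. If $d\ge k\mu/m$ and $1+\alpha^2\ge\mu/m$, Proposition 3 holds with $\tau=O(1/\mu)$ and $\delta=2e^{-k}$. The flat directions thus no longer affect the order of the rate.

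### 5.2. Least squares

Let $H=A^\top A/N$ for an $N\times d$ standard Gaussian matrix $A$, as in the experiments of Futami et al. (2021). Let $d/N\to1-\gamma$ with $\gamma\in(0,1)$. The standard limits for sample covariance matrices (Bai and Silverstein, 2010) give $m\to(1-\sqrt{1-\gamma})^2$ and $h\to\gamma$. The perturbation therefore raises the continuous-time rate from order $\gamma^2$ to order $\gamma$.

## 6. CONCLUSION

We determined how much a random skew-symmetric perturbation accelerates the gradient flow of a strongly convex function. A fixed matrix attains the harmonic mean of the Hessian eigenvalues and is minimax optimal up to a constant. A redrawn matrix approaches the arithmetic mean. It remains open to find the smallest strength $\alpha_0$ in Proposition 5, and to decide whether structured matrices with fast multiplication satisfy Proposition 1.

## Appendix A. Proof of Proposition 1

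Write $R=R(C)>0$ and $w=w(C)$.

**Nets:** The majorizing measure theorem (Talagrand, 2014, Chapter 2) gives sets $S_n\subset C$ with $|S_0|=1$ and $|S_n|\le2^{2^n}$ such that

$$\sup_{x\in C}\sum_{n\ge0}2^{n/2}\,\mathrm{dist}(x,S_n)\le c\,w.\tag{10}$$

Replace $S_n$ by $\{0\}\cup S_0\cup\dots\cup S_n$. The sets are now nested, contain $0$, satisfy $|S_n|\le2^{2^{n+1}}$, and still obey Eq. (10).

**A good event:** For orthonormal $a,b$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives

$$\mathbb P(|b^\top Ja|>r)\le2e^{-(d-1)r^2/2}\le2e^{-dr^2/4}.$$

Put $\theta_n=6\sqrt{(10\cdot2^n+u)/d}$. Consider the event that, for every $n$ and every subspace $V$ spanned by at most four points of $S_n$,

$$|a^\top Jb|\le\theta_n\|a\|\|b\|\qquad\text{for all }a,b\in V.\tag{11}$$

There are at most $256^{2^n}$ such subspaces at level $n$. In a fixed orthonormal basis of $V$, the form has at most six entries above the diagonal. Eq. (11) holds if each has modulus at most $\theta_n/3$. The event therefore fails with probability at most

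$$12\sum_{n\ge0}(256e^{-10})^{2^n}e^{-u}\le e^{-u}.$$

From now on, assume that it holds.

**Polygonal approximation:** Let $x:[0,L]\to C$ be a loop parametrized by arc length. Define

$$\rho_n(s)=\mathrm{dist}(x(s),S_n)+2^{-n}R.$$

This function is $1$-Lipschitz in $s$ and nonincreasing in $n$.

For fixed $n$, set $s_0=0$ and $s_{i+1}=\min\{s_i+\rho_n(s_i)/2,\,L\}$. This reaches $L$ in finitely many steps. Let $p_i$ be a point of $S_n$ nearest to $x(s_i)$, and let $y_n$ be the piecewise linear path with $y_n(s_i)=p_i$. It starts and ends at $0$. We claim that

$$\|y_n(s)-x(s)\|\le4\rho_n(s),\qquad\|\dot y_n(s)\|\le6.\tag{12}$$

Write $\rho=\rho_n(s_i)$. On $[s_i,s_{i+1}]$, we have $\rho/2\le\rho_n\le3\rho/2$. Both $p_i$ and $p_{i+1}$ are therefore within $2\rho\le4\rho_n(s)$ of $x(s)$, which gives the first bound.

If $s_{i+1}<L$, then $\|p_{i+1}-p_i\|\le\rho+\rho/2+3\rho/2=6(s_{i+1}-s_i)$. If $s_{i+1}=L$, then $p_{i+1}=0$. Since $0\in S_n$, we then have $\|p_i\|\le2\|x(s_i)\|\le2(L-s_i)$. This gives the second bound.

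**Chaining:** For closed Lipschitz paths $y,z$, integration by parts gives $\int y^\top J\dot z=\int z^\top J\dot y$. Hence

$$\mathcal A(y)-\mathcal A(z)=\int_0^L(y-z)^\top J(\dot y+\dot z)\,ds.\tag{13}$$

By Eq. (10), $\rho_n\to0$ uniformly. Eqs. (12) and (13) then imply $\mathcal A(y_n)\to\mathcal A(x)$.

For almost every $s$, the vectors $y_n(s),\dot y_n(s),y_{n+1}(s),\dot y_{n+1}(s)$ lie in the span of four points of $S_{n+1}$. Eqs. (11)–(13) give

$$|\mathcal A(y_{n+1})-\mathcal A(y_n)|\le96\,\theta_{n+1}\int_0^L\rho_n\,ds,\qquad|\mathcal A(y_n)|\le6\theta_nRL.$$

Let $n_0\ge0$ be the smallest integer with $2^{n_0}\ge u$. Then $2^{n_0}\le1+2u$, and $\theta_n\le20\cdot2^{n/2}/\sqrt d$ for $n\ge n_0$. We sum from $n_0$ and apply Eq. (10) inside the integral:

$$|\mathcal A(x)|\le\frac{cL}{\sqrt d}\left(R\sqrt{1+2u}+w+R\right).$$

Since $R\le\sqrt{2\pi}\,w$, this proves the tail bound. Integrating over $u$ gives the bound on the expectation. ■

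## Appendix B. Proof of Proposition 4

Put $a_j=1/\lambda_j$ and $\sigma=d^{-1}\sum_{j\ge2}a_j$.

### B.1. Upper bound

Let $H_0=O\Lambda O^\top$, let $v$ be the first column of $O$, and set $C'=\{z\perp v:z^\top H_0z\le2E\}$. Since $F(x)\ge\frac12x^\top H_0x$, a loop in $C_E$ has the form $x(s)=b(s)v+z(s)$, where $z$ is a loop in $C'$. Integration by parts gives

$$\mathcal A(x)=\mathcal A(z)+2\int\dot b\;z^\top Jv\,ds.$$

Both $z$ and $b$ have length at most that of $x$. Therefore

$$Z(C_E)\le Z(C')+2\sqrt{2E}\,\|H_0^{-1/2}Jv\|.$$

By Cauchy–Schwarz, $w(C')^2\le2Ed\sigma$. Since $Jv$ is uniform on the unit sphere of $v^\perp$, we have $\mathbb E\|H_0^{-1/2}Jv\|^2=d\sigma/(d-1)$. Proposition 1 now gives $\mathbb EZ(C_E)^2\le cE\sigma$. Eq. (5) and $m\ge\lambda_1$ prove (i). ■

### B.2. Lower bound

It suffices to fix $B$ and prove $\mathbb ET\ge\tau_\Lambda/80$ for a Haar-distributed $O=(o_1,\dots,o_d)$. Fubini's theorem then gives (ii).

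**Two deterministic inequalities:** Set

$$H=O\Lambda O^\top,\quad K=(I+B)^{-1},\quad A=H^{1/2}(I+B)H^{1/2},\quad N=A^{-1}=H^{-1/2}KH^{-1/2}.$$

For a unit vector $v$ and $y=Kv$, we have $v^\top y=\|y\|^2$ and $1=\|y\|^2+\|By\|^2$. Hence

$$v^\top Kv=\|Kv\|^2\in[\beta^{-2},1].\tag{14}$$

In particular, $N+N^\top\succeq0$.

The variable $z=H^{1/2}x$ satisfies $\dot z=-Az$ and $F=\|z\|^2/2$. Thus $T=T(F,B,E)$ does not depend on $E$, and $\|e^{-tA}\|^2\le2^{-\lfloor t/T\rfloor}$. The matrix $P=\int_0^\infty e^{-tA^\top}e^{-tA}dt$ therefore satisfies $\|P\|\le2T$ and $A^\top P+PA=I$.

Multiplying the last identity by $N^\top$ on the left and $N$ on the right gives $N^\top N=PN+N^\top P$. Taking norms and traces, we get

$$\|N\|\le4T,\qquad\|N\|_F^2\le4T\,\mathrm{Tr}N.\tag{15}$$

**Averaging over $O$:** Let $k_{ij}=o_i^\top Ko_j$, $X=k_{11}$ and $s=\mathbb EX$. Then

$$\|N\|\ge a_1X,\qquad\mathbb E\,\mathrm{Tr}N=s\sum_ia_i,\qquad\|N\|_F^2=\sum_{i,j}a_ia_jk_{ij}^2.$$

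Eqs. (14) and (15) give $T\ge a_1/(4\beta^2)$. It remains to show that $\mathbb ET\ge\sigma/(24\pi)$, because $4+24\pi<80$.

If $s>1/12$, then $\mathbb ET\ge a_1s/4\ge\sigma/48$, which suffices.

Suppose that $s\le1/12$. The variable $X$ is a positive semidefinite quadratic form in a uniform unit vector. Each coordinate of that vector has fourth moment $3/(d(d+2))$, so Minkowski's inequality gives $\mathbb EX^2\le3s^2$. Hölder's inequality gives $s^3\le(\mathbb E\sqrt X)^2\,\mathbb EX^2$, so $\mathbb E\sqrt X\ge\sqrt{s/3}$. Hence

$$\mathbb E\sqrt{X-X^2}\ge\mathbb E\sqrt X-s\ge\sqrt{s/12}.$$

By Eq. (14), the component of $Ko_1$ orthogonal to $o_1$ has norm $\sqrt{X-X^2}$. Given $o_1$, the vector $o_2$ is uniform on the unit sphere of $o_1^\perp$. A coordinate on that sphere has mean absolute value at least $\sqrt{2/(\pi d)}$. By symmetry, $(\mathbb E|k_{ij}|)^2\ge s/(6\pi d)$ for all $i\ne j$. Jensen's inequality now yields

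$$(\mathbb E\|N\|_F)^2\ge\frac s{6\pi d}\sum_{i\ne j}a_ia_j\ge\frac{s\sigma}{6\pi}\sum_ia_i.$$

On the other hand, Eq. (15) and Cauchy–Schwarz give $(\mathbb E\|N\|_F)^2\le4\,\mathbb ET\cdot s\sum_ia_i$. Thus $\mathbb ET\ge\sigma/(24\pi)$. ■

## Appendix C. Proof of Proposition 5

Let $\kappa=M/m$ and $x_0\ne0$. Below, $D$ denotes constants that depend only on $d,m,M$, and $D_n$ may also depend on $n$.

**The volume of sublevel sets:** Let $V(E)=\mathrm{vol}(C_E)$ and $\Sigma_E=\{F=E\}$. In polar coordinates, $\Sigma_E$ is given by a radius $r=r_E(\theta)$ with

$$\sqrt{2E/M}\le r\le\sqrt{2E/m},\qquad mr\le\partial_rF\le Mr,\qquad m\le\partial_r^2F\le M.$$

Since $\partial_Er=1/\partial_rF$,

$$V'(E)=\int_{\mathbb S^{d-1}}\frac{r^{d-1}}{\partial_rF}\,d\theta=\int_{\Sigma_E}\frac{dS}{\|\nabla F\|}.\tag{16}$$

This formula and its derivative in $E$ give $V'/V\le D/E$ and $|V''|/V\le D/E^2$. For $x\neq0$, define

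$$W(x)=V(F(x))^{1/d},\qquad q(x)=\frac{V'(F(x))}{d\,V(F(x))}\|\nabla F(x)\|^2.$$

Along the flow, $\frac d{dt}\log W=-q$. We have $0\le q\le D$ and $\|\nabla q(x)\|\le D/\|x\|$. Use the gradient bound when $\|x-z\|\le\|z\|/2$ and boundedness otherwise to get

$$|q(x)-q(z)|\le D\|x-z\|/\|z\|.\tag{17}$$

Let $\mu_E$ be the probability measure $dS/(V'(E)\|\nabla F\|)$ on $\Sigma_E$. By the divergence theorem,

$$\int q\,d\mu_E=\frac1{d\,V(E)}\int_{C_E}\mathrm{Tr}H\,dx\ge\bar m.\tag{18}$$

**Mixing on a level set:** Let $\dot z=-\alpha J(t)\nabla F(z)$ with $z(0)=x_0$, and put $E=F(x_0)$. This flow preserves $F$ and Lebesgue measure, so it preserves $\mu_E$.

Almost surely, the plane $\Pi=x_0+\mathrm{span}(a_0,b_0)$ cuts $\Sigma_E$ in a closed convex curve. The flow generated by $a_0b_0^\top-b_0a_0^\top$ traverses this curve with speed $\|\nabla_\Pi F\|$. Its period is at most $2\pi/m$, by the two-dimensional case of Eq. (16) applied to $F|_\Pi$ around its minimizer.

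The point $z(\Delta)$ is obtained by running that flow for a time uniform on $[0,2\pi/m]$. Given $\Pi$, its law therefore dominates $\frac m{2\pi}\,ds/\|\nabla_\Pi F\|$, where $ds$ is arc length.

Parametrize $\Sigma_E\setminus\{x_0\}$ as $y=x_0+\ell(\theta)\theta$, for unit vectors $\theta$ with $\theta^\top\nabla F(x_0)<0$. If $\varphi$ is the angle of $\theta$ within $\Pi$, then

$$\frac{ds}{\|\nabla_\Pi F\|}=\frac{\ell\,d\varphi}{\theta^\top\nabla F(y)},\qquad\frac{dS}{\|\nabla F\|}=\frac{\ell^{d-1}d\theta}{\theta^\top\nabla F(y)}.$$

Averaging $d\varphi/(2\pi)$ over $\Pi$ gives $d\theta/|\mathbb S^{d-1}|$. Hence the law of $z(\Delta)$ dominates $m\,\ell^{2-d}V'(E)\,\mu_E/|\mathbb S^{d-1}|$. We have

$$\ell\le2\sqrt{2E/m},\qquad V'(E)\ge|\mathbb S^{d-1}|\,(2E/M)^{(d-2)/2}/M.$$

Thus, from every starting point, the law of $z(\Delta)$ dominates $p\,\mu_E$, where $p=\kappa^{-1}(2\sqrt\kappa)^{2-d}$.

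By Doeblin's argument, the law of $z(k\Delta)$ is within $(1-p)^k$ of $\mu_E$ in total variation. The same holds throughout $[k\Delta,(k+1)\Delta)$, because the next matrix is independent and its flow preserves $\mu_E$. With Eq. (18), we obtain

$$\mathbb E\int_0^{n\Delta}q(z(t))\,dt\ge(n\bar m-D/p)\Delta.\tag{19}$$

**Comparison with the full flow:** Since $F(x(t))\le F(x_0)=F(z(t))$, we have $\|x(t)\|\le\sqrt\kappa\|x_0\|$ and $\|z(t)\|\ge\|x_0\|/\sqrt\kappa$. Also,

$$\|\dot x-\dot z\|\le\alpha M\|x-z\|+M\sqrt\kappa\|x_0\|.$$

The product $\alpha Mn\Delta=2\pi\kappa n$ does not depend on $\alpha$. Gronwall's inequality therefore gives $\|x-z\|\le D_n\Delta\|x_0\|$ on $[0,n\Delta]$. By Eqs. (17) and (19), and $e^{-y}\le1-y+y^2$ for $y\ge0$,

$$\frac{\mathbb EW(x(n\Delta))}{W(x_0)}=\mathbb E\exp\left(-\int_0^{n\Delta}q(x(t))\,dt\right)\le1-(n\bar m-D/p)\Delta+D_n\Delta^2.$$

Choose $n$ with $D/p\le n\epsilon/2$. Then choose $\alpha_0$ so that $D_n\Delta\le n\epsilon/2$ and $e^{Mn\Delta}\le2$ for $\alpha\ge\alpha_0$. The right side is then at most $e^{-(\bar m-\epsilon)n\Delta}$, uniformly in $x_0$.

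We iterate over independent blocks and use monotonicity of $W$ within a block. This gives

$$\mathbb EW(x(t))\le2e^{-(\bar m-\epsilon)t}W(x_0).$$

If $\omega$ is the volume of the unit ball, then $\kappa^{-1/2}\|x\|\le\omega^{-1/d}W(x)\le\kappa^{1/2}\|x\|$. This proves the upper bound.

**Optimality:** For quadratic $F$, the fundamental matrix $\Phi(t)$ has determinant $e^{-t\,\mathrm{Tr}H}$, because $\mathrm{Tr}(J(t)H)=0$. Hadamard's inequality and the AM–GM inequality give $d^{-1}\sum_i\|\Phi(t)e_i\|\ge e^{-\bar mt}$ for every realization. Taking expectations rules out any larger exponent. ■

## Appendix D. Proof of Proposition 6

Let $g_k=\nabla F(y_k)$ and $r_k=\frac M2\|x_{k+1}-y_k\|^2$. By Eq. (7) and the step size condition,

$$r_k=\frac M2\eta^2\beta^2\|\nabla F(x_k)-g_k\|^2\le\frac1{4M}\|\nabla F(x_k)-g_k\|^2.$$

A convex $M$-smooth function satisfies (Nesterov, 2004, Theorem 2.1.5)

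$$F(x_{k+1})\le F(y_k)+g_k^\top(x_{k+1}-y_k)+r_k,$$

$$F(x_k)\ge F(y_k)+g_k^\top(x_k-y_k)+\frac1{2M}\|\nabla F(x_k)-g_k\|^2.$$

Subtract these inequalities and use $g_k^\top(x_{k+1}-x_k)=-\eta\|g_k\|^2$. Separately, insert $F(y_k)\le g_k^\top y_k$ in the first one. We obtain

$$F(x_{k+1})\le F(x_k)-\eta\|g_k\|^2-r_k,\qquad g_k^\top x_{k+1}\ge F(x_{k+1})-r_k.\tag{20}$$

In particular, $F(x_k)$ is nonincreasing.

Suppose that $x_0\in C_E$ and $F(x_n)>E/2$. Then $\sum_{k<n}(\eta\|g_k\|^2+r_k)\le E/2$. Put $T=n\eta$. Let $x(t)$ interpolate the iterates linearly, and set $g(t)=g_k$ on $[k\eta,(k+1)\eta)$. This path satisfies the assumptions of Eq. (4).

On each segment, $g_k^\top x(t)$ has derivative $-\|g_k\|^2$, so it is at least $g_k^\top x_{k+1}$. By Eq. (20),

$$\int_0^Tx^\top g\,dt\ge\frac{TE}2-\frac{\eta E}2.$$

Eq. (4) now shows that $T$ exceeds the time in Eq. (5) by at most $2\eta$. The iterates therefore enter $C_{E/2}$ within that time plus $3\eta$. Since $\eta\le1/h$ and $16c_1+3\le c_0$, Step 3 of the proof of Proposition 3 applies with the same $\tau$. ■

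## Appendix E. Proof of Eq. (9)

Fix $x$ and work in an orthonormal eigenbasis of $H=H(x)$. Let $a_i\le1/m$ be the eigenvalues of $H^{-1}$. The matrix

$$N=\beta^{-2}H^{-1/2}(I-\alpha J)H^{-1/2}$$

is similar to the inverse of $(I+\alpha J)H$. Each of its eigenvalues $z$ satisfies $\mathrm{Re}(1/z)\ge m'$, that is, $|z|^2\le\mathrm{Re}(z)/m'$. Summing over the eigenvalues gives $-\mathrm{Tr}(N^2)\le\mathrm{Tr}N/m'$. Moreover,

$$\mathrm{Tr}N=\beta^{-2}\sum_ia_i,\qquad-\mathrm{Tr}(N^2)=\beta^{-4}\Big(\alpha^2\sum_{i\ne j}a_ia_jJ_{ij}^2-\sum_ia_i^2\Big).$$

We take expectations, using $\mathbb EJ_{ij}^2=1/(d-1)\ge1/d$, and then take the supremum over $x$:

$$\mathbb E\frac1{m'}\ge\frac{\alpha^2}{\beta^2}\left(\frac1h-\frac1{dm}\right)-\frac1{\beta^2m}.$$

If $\min\{d,\beta^2\}\ge8h/m$, then $\alpha^2/\beta^2\ge7/8$, and the right side is at least $(49/64-1/8)/h\ge1/(2h)$. ■
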